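# Sharp Worst-Case Exponents for Relaxations of Bounded and Unbounded Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n^*$ be the graph of $x_1\cdots x_n$ over a box with positive lower bounds, and let $M_n$ be the part of it in which the product lies in a given interval. We determine how the size of a relaxation must grow, in the worst case, if it is to lie within $\varepsilon$ of the convex hull. Up to factors polynomial in $n$ and in the logarithms of the bound ratios, there are linear extended formulations of size $\varepsilon^{-1/2}$ for $M_n^*$ and $\varepsilon^{-1}$ for $M_n$. Neither exponent can be lowered, even for semidefinite formulations and with $n$ polylogarithmic in $1/\varepsilon$.

The lower bound for $M_n$ persists when $\operatorname{conv}(M_n^*)$ and all the lifted tangent inequalities of Belotti, Miller and Namazifar are supplied for free. One nontrivial bound on the product suffices, which disproves two hull descriptions announced by those authors.

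*Keywords:* multilinear functions, convex hulls, lifted tangent inequalities, extended formulations, semidefinite lower bounds

## 1 Motivation

Let $X=\prod_{i=1}^n[\ell_i,u_i]$ with $0<\ell_i<u_i$, and write $\pi(x)=x_1\cdots x_n$. The sets studied in this paper are

$$M_n^*=\{(x,p):x\in X,\ p=\pi(x)\},\qquad M_n=\{(x,p)\in M_n^*:\ell_{n+1}\le p\le u_{n+1}\}.$$

We scale the variables so that $\ell_1=\dots=\ell_n=1$, and put $w_i=\ln u_i$ and $\Lambda=\sum_{i\le n}w_i$. The trivial bounds on $p$ are then $1$ and $e^\Lambda$, and we assume $1\le\ell_{n+1}<u_{n+1}\le e^\Lambda$. Global optimization solvers replace these sets by convex relaxations, and often know nontrivial bounds on $p$. We ask what it costs to exploit such bounds fully.

Belotti, Miller and Namazifar [7] introduced *lifted tangent inequalities* for $M_n$. These are tangents to the surface $\pi(x)=\ell_{n+1}$ or $\pi(x)=u_{n+1}$, lifted in $p$, so they have the form

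$$c\cdot x+c_0p\ge c_0',\qquad c\ge0. \tag{1}$$

Their Propositions 4.1 and 4.2, stated without proof, assert that these inequalities and $\operatorname{conv}(M_n^*)$ describe $\operatorname{conv}(M_n)$ when only one bound on $p$ is nontrivial. To cover every way of lifting, we let $R_n$ be the set of points of $\operatorname{conv}(M_n^*)$ that satisfy *all* inequalities (1) valid for $M_n$. The bounds on $p$ are among these.

A convex set containing $M_n$ is an *$\varepsilon$-relaxation* if each of its points differs from some point of $\operatorname{conv}(M_n)$ by at most $\varepsilon u_i$ in coordinate $i$, for all $i\le n+1$. Here $0<\varepsilon\le1$, and trivial bounds give the definition for $M_n^*$. The *size* of a linear formulation is its number of inequalities. That of a semidefinite formulation is the total order of its matrix inequalities. Auxiliary variables, equations and real coefficients are free. Semidefinite lower bounds also apply to linear and second-order cone formulations.

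Our main results are the following bounds on the size of an $\varepsilon$-relaxation.

| Set | Linear upper bound, every box | Semidefinite lower bound, some box |
|---|---|---|
| $M_n^*$ | $O(n^2+n^{3/2}\Lambda\varepsilon^{-1/2})$ | $\varepsilon^{-1/2+\gamma}$ |
| $M_n$ | $O(n^2+n^3\Lambda\varepsilon^{-1})$ | $\varepsilon^{-1+\gamma}$, even if $R_n$ is free |

The lower bounds are unconditional. They hold for every fixed $\gamma>0$ and all small $\varepsilon$, with $\Lambda=1$ and $n$ polylogarithmic in $1/\varepsilon$. Some growth of $n$ is necessary, since $\operatorname{conv}(M_n^*)$ has only $2^n$ vertices [17]. Thus one bound on the product squares the worst-case cost of accuracy. We also show that the largest possible distance from $R_n$ to the hull, at fixed $p$ and in the $1$-norm scaled to the box, is exactly $1/4$ as a supremum.

Earlier work has mostly sought exact descriptions. Bounded products of two variables are treated in [4,7,14], and bounded monomials on certain cones in [6]. Lee, Skipper and Speakman [12] describe $\operatorname{conv}(M_n^*)$ when all lower bounds but one are zero.

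The closest lower bounds concern knapsack polytopes. Improving on [16], Pelleriti and Pokutta [15] proved that $m$ items with exponentially large weights can force semidefinite size $2^{\Omega(m)}$. This is an unspecified power of the total weight. Sharp exponents require a bound that is almost linear in the total weight and survives perturbation. We obtain one by adapting the method of Lee, Raghavendra and Steurer [13].

## 2 Linear envelopes of accuracy $\varepsilon$

Throughout, $z_i=(x_i-1)/(u_i-1)$, and $x(z)$ is the inverse map. Thus $\pi(x(z))=e^{w\cdot z}$ for binary $z$. For $1\le t\le e^\Lambda$ let

$$L_t=\{x\in X:\pi(x)=t\},\qquad H_t=\operatorname{conv}\{x\in X:\pi(x)\le t\}.$$

We use three facts.

**(F1)** The set $\{x\in X:\pi(x)\ge t\}$ is convex and has a semidefinite formulation of size $O(n)$ [8].

**(F2)** Any $x\in X$ can be moved to some $x'\in L_t$ by only increasing or only decreasing coordinates. Consequently $\sum_i|x_i-x_i'|/u_i\le|\ln\pi(x)-\ln t|$.

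**(F3)** If $x\in H_t$ and $\pi(x)\ge t$, then $x\in\operatorname{conv}(L_t)$.

To see (F3), suppose $\pi(x)>t$ and write $x$ as a convex combination $\sum\lambda_kx^k$ with $\pi(x^k)\le t$. Each segment $[x,x^k]$ meets $L_t$ at a point $x+\tau_k(x^k-x)$ with $\tau_k>0$. Weights proportional to $\lambda_k/\tau_k$ average these points to $x$.

### 2.1 Unbounded product

Let $\operatorname{vex}(x)$ and $\operatorname{cav}(x)$ be the least and greatest values of $\mathbb E\,\pi(v)$ over random vertices $v$ of $X$ with mean $x$. Then $\operatorname{conv}(M_n^*)$ is given by $x\in X$ and $\operatorname{vex}(x)\le p\le\operatorname{cav}(x)$ [17].

The concave envelope is attained by a chain of vertices [18]. This leads to an exact sequential formulation, similar in spirit to that of [3]. Take variables $m_{k,j}$ for $0\le k<j\le n$, with $m_{0,j}=z_j$ and

$$m_{k,j}\le m_{k-1,j}+(u_k-1)\min\{m_{k-1,j},m_{k-1,k}\},\qquad p\le1+\sum_j(u_j-1)m_{j-1,j}. \tag{2}$$

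For a random binary vector $\zeta$ with mean $z$, the numbers $m_{k,j}=\mathbb E[\zeta_j\prod_{i\le k}u_i^{\zeta_i}]$ satisfy the recursion, and the last right-hand side equals $\mathbb E\,e^{w\cdot\zeta}$. If the events $\{\zeta_j=1\}$ are nested, the recursion holds with equality. By induction on $k$, that solution is the largest one. So (2) expresses $p\le\operatorname{cav}(x)$ with $O(n^2)$ inequalities.

For the convex envelope we follow the partial sums of $w\cdot z$ on a grid of step $\delta$. We need an error of order $\delta^2$. Unbiased rounding alone does not ensure this, because later choices can exploit earlier rounding errors. The remedy, suggested by the regularization of Lasry and Lions [11], is to leave the starting point free and charge for both ends:

$$e^{w\cdot z}=\min_{s}\ \tfrac12\left(e^{-2s}+e^{2(s+w\cdot z)}\right).$$

Define $\delta$ by $4(n+1)\delta^2=\varepsilon$. We round a real number to one of its two neighbors in $\delta\mathbb Z$, with probabilities chosen so that the error $\nu$ satisfies $\mathbb E\,e^{-2\nu}=1$. Grid points are not moved. Since $|\nu|\le\delta$,

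$$\mathbb E\,e^{2\nu}\le2\cosh(2\delta)-1\le e^{4\delta^2}. \tag{3}$$

Consider the following process. Choose a grid point $s_0\in[-\Lambda/2-\delta,0]$. At step $i=1,\dots,n$, choose $\zeta_i\in\{0,1\}$ and round $s_{i-1}+w_i\zeta_i$ to obtain $s_i$. The cost is $\frac12(e^{-2s_0}+e^{2s_n})$. Each $s_i$ has $O(n+\Lambda/\delta)$ possible values.

Introduce variables $\varphi_i(s,b)\ge0$ for the probability that $s_{i-1}=s$ and $\zeta_i=b$, subject to

$$\sum_{s,b}\varphi_1(s,b)=1,\qquad \sum_s\varphi_i(s,1)=z_i,$$

$$\sum_b\varphi_{i+1}(s',b)=\sum_{s,b}\varphi_i(s,b)\Pr[s+w_ib\text{ is rounded to }s']\qquad(i<n).$$

The expected cost is linear in $\varphi$. Let $W_\varepsilon(x)$ be its minimum, a convex function of $x$. We claim that

$$\operatorname{vex}(x)\le W_\varepsilon(x)\le(1+\varepsilon)\operatorname{vex}(x). \tag{4}$$

Any feasible $\varphi$ is realized by drawing $(s_0,\zeta_1)$ from $\varphi_1$, and each later $\zeta_i$ with probabilities proportional to $\varphi_i(s_{i-1},\cdot)$. Let $\nu_i$ be the error at step $i$ and $\bar\nu=\sum_i\nu_i$. Each $e^{-2\nu_i}$ has mean one given the past, so $\mathbb E\,e^{-2s_0}=\mathbb E\,e^{-2(s_0+\bar\nu)}$. The expected cost is therefore

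$$\mathbb E\,\tfrac12\left(e^{-2(s_0+\bar\nu)}+e^{2s_n}\right)\ge\mathbb E\,e^{s_n-s_0-\bar\nu}=\mathbb E\,e^{w\cdot\zeta}\ge\operatorname{vex}(x).$$

By convexity, the upper bound in (4) need only be checked at a vertex $x(z)$. Choose $\zeta=z$, and obtain $s_0$ by rounding $-w\cdot z/2$. Then $\mathbb E\,e^{-2s_0}=e^{w\cdot z}$, while $n+1$ applications of (3) give $\mathbb E\,e^{2s_n}\le e^{w\cdot z+\varepsilon}$. As $(1+e^\varepsilon)/2\le1+\varepsilon$, this proves (4).

Combining (2) with the constraint $(1+\varepsilon)p\ge W_\varepsilon(x)$ gives the following.

**Theorem 2.1** *$M_n^*$ has a linear $\varepsilon$-relaxation of size $O(n^2+n^{3/2}\Lambda\varepsilon^{-1/2})$.*

### 2.2 Nontrivial bounds on the product

Since $\pi$ is linear in each variable, an extreme point $(x,p)$ of $\operatorname{conv}(M_n)$ has $x$ at a vertex of $X$ or $p$ at one of its bounds. We cover these cases separately.

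Call $(x,p)\in X\times[\ell_{n+1},u_{n+1}]$ *nearly feasible* if $|\ln\pi(x)-\ln p|\le\varepsilon$. By (F2), convex combinations of nearly feasible points are within the required distance of $\operatorname{conv}(M_n)$.

Now let $\delta=\varepsilon/n$ and $k_i=\lfloor w_i/\delta\rfloor$. Given compact intervals $I_s$, possibly empty, the set

$$\operatorname{conv}\{(z,v):z\in\{0,1\}^n,\ v\in I_{k\cdot z}\} \tag{5}$$

has a linear formulation of size $O(n+n\Lambda/\delta)$. Indeed, send a unit flow through the usual knapsack network of partial sums, ending in states $s$ with $I_s\neq\emptyset$. Then bound $v$ by the flow-weighted averages of the endpoints of the $I_s$.

Take first $v=p$ and $I_s=[e^{\delta s},e^{\delta s+\varepsilon}]\cap[\ell_{n+1},u_{n+1}]$. The resulting polytope is generated by nearly feasible points, and it contains every point of $M_n$ above a vertex of $X$.

Next let $t\in\{\ell_{n+1},u_{n+1}\}$. An extreme point of $H_t$ has at most one coordinate strictly between its bounds. Otherwise we could multiply two such coordinates by $1\pm\sigma$ and $1\mp\sigma$ for small $\sigma$, decreasing the product in both cases. Hence $H_t$ lies in the hull $H_t'$ of the points satisfying, for some $j$,

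$$z_i\in\{0,1\}\ \ (i\ne j),\qquad 1\le x_j\le\min\Big\{u_j,\ t\exp\Big(-\delta\sum_{i\ne j}k_iz_i\Big)\Big\}.$$

These points have $\pi(x)\le te^\varepsilon$. Disjunctive programming [5], applied to $n$ sets of type (5), describes $H_t'$ with size $O(n^2+n^2\Lambda/\delta)$. Add variables $v_i$ and the constraints

$$\sum_iv_i\ge\ln t,\qquad v_i\le j\delta+e^{-j\delta}x_i-1\quad(j=0,\dots,k_i+1).$$

They hold on $L_t$ with $v_i=\ln x_i$. They imply $v_i\le\ln x_i+\delta$, and hence $\pi(x)\ge te^{-\varepsilon}$. If a point $x\in H_t'$ satisfies them, then either $(x,t)$ is nearly feasible or $\pi(x)>te^\varepsilon$. In the second case, (F3) at level $te^\varepsilon$ writes $(x,t)$ as a convex combination of nearly feasible points.

We now have three polytopes: one for the vertices, and one in each hyperplane $p=t$. The hull of their union proves the next result.

**Theorem 2.2** *$M_n$ has a linear $\varepsilon$-relaxation of size $O(n^2+n^3\Lambda\varepsilon^{-1})$.*

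## 3 Lower bounds for $M_n^*$

We first construct a matrix with no small semidefinite factorization. We then encode it in one equation in binary variables, and finally in a product.

### 3.1 A matrix with no small factorization

For odd $N\geq3$, the function $f(s)=(\sum_is_i)^2-1$ is nonnegative on $\{\pm1\}^N$. We use Grigoriev's theorem [10] in the form given in [13, Section 5.1]: there is a function $D$ on this cube such that, under the uniform distribution,

$$|D|\le N^2,\qquad\mathbb E\,Df=-1,\qquad\mathbb E\,Dg^2\ge0\ \text{ whenever }\deg g\le N/2. \tag{6}$$

Fix an integer $h\ge8$, let $K$ be large, and put $q=K^{h^2}$. Let $\mathcal S$ consist of the $h$-subsets of $[K]=\{1,\dots,K\}$, with one omitted if necessary to make $N=|\mathcal S|$ odd. Let $y$ be a vector of signs $y_{S,\alpha}$, indexed by $S\in\mathcal S$ and $\alpha\in[q]^S$. Each $\xi\in[q]^K$ selects $N$ of these signs, $y[\xi]=(y_{S,\xi_S})_{S\in\mathcal S}$.

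**Lemma 3.1** *Let $K$ be sufficiently large in terms of $h$. If positive semidefinite matrices $U_\xi,V_y$ of order $r$ satisfy*

$$|\operatorname{tr}(U_\xi V_y)-f(y[\xi])|\le\frac1{2N^2}\qquad\text{for all }\xi,y,$$

*then $r\ge q^{(1-7/h)K}$.*

The proof follows the two steps of [13], low-degree approximation and degree reduction. Two changes give an exponent close to $K$: we discard factors of large trace, and we use overlapping sets $S$.

*Proof.* Assume $r\le q^K$. Expectations are uniform and $\|\cdot\|$ is the Frobenius norm. After restricting to the range of $\mathbb E\,U_\xi$ and applying a congruence, we may assume $\mathbb E\,U_\xi=I$. Then $\operatorname{tr}V_y\le N^2$, and the set $\Xi=\{\xi:\operatorname{tr}U_\xi\le2r\}$ has probability at least $1/2$. Define

$$F(y)=N^{-2}\,\mathbb E_\xi\big[\mathbf 1_\Xi(\xi)\,D(y[\xi])\,U_\xi\big].$$

This matrix has degree at most $N$ in $y$, and $-I\preceq F\preceq I$. For fixed $\xi$ the vector $y[\xi]$ is uniform, so (6) gives $\mathbb E\operatorname{tr}(F(y)V_y)\le-1/(4N^2)$. Therefore

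$$\mathbb E\max\{0,-\lambda_{\min}(F)\}\ge\beta:=\frac1{4N^4}.$$

*A witness of low degree.* Let $\mu_j=\mathbb E\operatorname{tr}(I-F)^j$. Jensen's inequality gives $\mu_j\ge(1+\beta)^j-1$. For $m=\lceil2\ln(2r)/\beta\rceil$ we thus have $\mu_{2m}\ge(1+\beta)^{2m}/2$. By the power mean inequality,

$$\frac{\mu_{2m+1}}{\mu_{2m}}\ge\Big(\frac{\mu_{2m}}r\Big)^{1/(2m)}\ge(1+\beta)e^{-\beta/4}\ge1+\frac\beta2.$$

Put $Z=(I-F)^m$ and $\mu=\mu_{2m}=\mathbb E\|Z\|^2$. Then

$$\mathbb E\operatorname{tr}(ZFZ)=\mu_{2m}-\mu_{2m+1}\le-\beta\mu/2. \tag{7}$$

For large $K$, the degree of $Z$ is at most $Nm\le K^{6h}=q^{6/h}$.

*Degree reduction.* Expand $Z$ in multilinear monomials. Call a monomial *heavy for $\xi$* if it contains more than $N/2$ of the variables $y[\xi]$. There are then at least $\frac12\binom Kh$ corresponding sets $S$. If they cover $v$ elements, then

$$(v/K)^h\ge\binom vh\Big/\binom Kh\ge\frac12,$$

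so $v\ge(1-1/h)K$. For each covered $i$, the value $\xi_i$ must be one of the at most $q^{6/h}$ values $\alpha_i$ occurring in the monomial. Summing over the possible covered sets, a fixed monomial of $Z$ is heavy with probability at most

$$\theta=2^Kq^{-(1-6/h)(1-1/h)K}.$$

For each $\xi$, write $Y=U_\xi^{1/2}Z=Y'+Y''$, where $Y''$ collects the heavy monomials. Fixing the variables outside $y[\xi]$ and applying (6) entrywise gives $\mathbb E_y\,D(y[\xi])\|Y'\|^2\ge0$. By Parseval's identity and the definition of $\Xi$,

$$\mathbb E\|Y'\|^2\le\mathbb E\|Y\|^2=\mu,\qquad\mathbb E\,\mathbf 1_\Xi\|Y''\|^2\le2r\theta\mu.$$

Using $|D|\le N^2$ and then Cauchy–Schwarz, we obtain

$$\mathbb E\operatorname{tr}(ZFZ)=N^{-2}\,\mathbb E\,\mathbf 1_\Xi D(y[\xi])\|Y\|^2\ge-\mathbb E\,\mathbf 1_\Xi\|Y''\|(\|Y\|+\|Y'\|)\ge-2\mu\sqrt{2r\theta}.$$

Comparison with (7) yields

$$r\ge\frac{\beta^2}{32\theta}=q^{(1-7/h)K}\cdot\frac{K^{6K}}{2^{K+9}N^8}.$$

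The last factor exceeds one for large $K$. $\square$

### 3.2 Encoding the matrix in one equation

We enforce consistency by strict convexity, an idea used in the Subset Sum reductions of [1,2]. Take binary variables $z_{i,\alpha}$ for $i\in[K]$ and $\alpha\in[q]$, and $z_{J,\alpha}$ for $2h$-subsets $J\subseteq[K]$ and $\alpha\in[q]^J$. Their number is $n=K^{O(h^3)}$.

Put $k=K+\binom K{2h}$ and $d=\binom{K-1}{2h-1}$. Require that exactly $k$ variables equal one, and that

$$\sum_\alpha z_{i,\alpha}=1,\qquad\sum_{J\ni i,\,\alpha}z_{J,\alpha}=d\qquad(i\in[K]), \tag{8}$$

$$\sum_{J\ni i,\,\alpha}\alpha_iz_{J,\alpha}=d\sum_\alpha\alpha z_{i,\alpha}\qquad(i\in[K]), \tag{9}$$

$$\sum_i\sum_{J\ni i,\,\alpha}\alpha_i^2z_{J,\alpha}=d\sum_{i,\alpha}\alpha^2z_{i,\alpha}. \tag{10}$$

Given a solution, define $\xi_i$ by $z_{i,\xi_i}=1$. The equations give $\sum_i\sum_{J\ni i,\alpha}(\alpha_i-\xi_i)^2z_{J,\alpha}=0$. So the solutions are exactly the vectors $z^\xi$, $\xi\in[q]^K$, with ones in the positions $(i,\xi_i)$ and $(J,\xi_J)$.

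Let $\rho_1(z),\dots,\rho_{3K+1}(z)$ be the residuals of (8)–(10). If $z$ has at most $k$ ones, then $|\rho_j(z)|<B_j$, where $B_j$ is $k^2$ for (8), $k^2q$ for (9) and $k^2q^2$ for (10). Put

$$\rho=\sum_jB_1\cdots B_{j-1}\,\rho_j,\qquad B=\prod_jB_j=k^{6K+2}q^{K+2}.$$

On such vectors $|\rho|<B$, and $\rho$ vanishes only if every $\rho_j$ does. Evaluating at zero and at the unit vectors shows that the linear coefficients of $\rho$ are less than $2B$ in absolute value. Hence $|\rho|<3nB$ on the whole cube, and the entire system is equivalent to

$$a\cdot z-b:=3nB(\mathbf 1\cdot z-k)+\rho(z)=0.$$

The coefficients $a_i$ are positive integers within a factor two of each other. Since $k\le K^{2h}$, their sum is at most $4n^2B\le q^{(1+13/h)K}$ for large $K$.

Finally, $f(y[\xi])+1$ is the sum of the $N^2$ terms $y_{S,\xi_S}y_{S',\xi_{S'}}$. For each term choose a $2h$-set $J\supseteq S\cup S'$, and replace the term by $\sum_\alpha y_{S,\alpha_S}y_{S',\alpha_{S'}}z_{J,\alpha}$. This gives an affine function $G_y$ with $G_y(z^\xi)=f(y[\xi])$. Its linear coefficients have absolute value at most $N^2\le n$.

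**Proposition 3.2** *For every $\gamma\in(0,1)$ there is $\kappa$ such that, for all sufficiently large $T$, there exist*

- *positive integers $a_1,\dots,a_n$ with $n\le(\ln T)^\kappa$, $A=\sum a_i\le T$ and $a_i\ge A/(2n)$;*
- *an integer $0<b<A$ for which $\mathcal Z=\{z\in\{0,1\}^n:a\cdot z=b\}$ is nonempty;*
- *a family $\mathcal G$ of affine functions, nonnegative on $\mathcal Z$, with linear coefficients in $[-n,n]$,*

*having the following property. Suppose a set $C$ admits affine functions $g_G\ge0$ on $C$ and points $v_z\in C$ with*

$$|g_G(v_z)-G(z)|\le\frac1{2n}\qquad(G\in\mathcal G,\ z\in\mathcal Z).$$

*Then every semidefinite formulation of $C$ has size at least $T^{1-\gamma}$.*

*Proof.* Use the construction above with $h>20/\gamma$ and the largest $K$ satisfying $q^{(1+13/h)K}\le T$. By the factorization theorem [9], if $C$ has a semidefinite formulation of size $r$, then $g_G(v_z)=\operatorname{tr}(U_zV_G)$ for positive semidefinite matrices of order $r+1$. Lemma 3.1 now gives

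$$r+1\ge q^{(1-7/h)K}=T^{(h-7)/(h+13)-o(1)},$$

and $(h-7)/(h+13)>1-\gamma$. $\square$

### 3.3 From the equation to the product

Given the data of Proposition 3.2, define a box and a level by

$$u_i=e^{a_i/A},\qquad t=e^{b/A}. \tag{11}$$

Then $\Lambda=1$ and $u_i-1\ge w_i\ge1/(2n)$. Every $G\in\mathcal G$ satisfies $G\ge-n^2$ on $[0,1]^n$. With $s=(a\cdot z-b)/A$, consider the affine function

$$g(x,p)=G(z)+3n^2A^2\,(p/t-1-s).$$

At a vertex of $\operatorname{conv}(M_n^*)$ we have $p/t=e^s$ and $|s|\le1$, so the parenthesis is at least $s^2/3$. If $z\in\mathcal Z$, then $g=G(z)$. Otherwise $|s|\ge1/A$, and the second term is at least $n^2$. Hence $g\ge0$ on $\operatorname{conv}(M_n^*)$.

The absolute values of the linear coefficients of $g$ sum to at most $8n^3T^2$. All upper bounds $u_i$, including $u_{n+1}$, are below $3$. Thus $g_G=g+24n^3T^2\varepsilon$ is nonnegative on every $\varepsilon$-relaxation.

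Take $T=\varepsilon^{-(1-\gamma)/2}$ and $v_z=(x(z),t)$. The added constant is $24n^3\varepsilon^\gamma$, which is at most $1/(2n)$ for small $\varepsilon$. Proposition 3.2 gives size at least $\varepsilon^{-(1-\gamma)^2/2}$, and we have proved the following.

**Theorem 3.3** *For every $\gamma\in(0,1/2)$ there is $\kappa$ such that, for all sufficiently small $\varepsilon$, there is a box with $\Lambda=1$ and $n\le(\ln\frac1\varepsilon)^\kappa$ on which every semidefinite $\varepsilon$-relaxation of $M_n^*$ has size at least $\varepsilon^{-1/2+\gamma}$.*

**Remark 3.4** The same quadratic penalty confirms Conjecture 3.1 of [7]: the decision version of minimizing $\pi(x)$ plus a linear function over a rational box is NP-complete. A vertex serves as a certificate. Given a Subset Sum instance $(a,b)$ with total weight $A$, let $\delta=1/(4A^3)$ and $u_i=1+\delta a_i$. On vertices, expansion of the product gives

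$$\pi(x(z))=(\text{a rational affine function of }z)+\tfrac12\delta^2(a\cdot z-b)^2+\omega(z),$$

where $0\le\omega\le(\delta A)^3=\delta^2/4$. After subtracting the affine function, the minimum is at most $\delta^2/4$ exactly when the instance is feasible.

## 4 Lower bounds for $M_n$

We begin with a sufficient condition for membership in $R_n$:

$$x\in X,\quad\ell_{n+1}\le p\le u_{n+1},\quad\operatorname{vex}(x)\le p\le\pi(x)\quad\Longrightarrow\quad(x,p)\in R_n. \tag{12}$$

Such a point lies in $\operatorname{conv}(M_n^*)$. By (F2) there is $x'\le x$ with $(x',p)\in M_n$, so the point also satisfies every valid inequality (1).

### 4.1 The gap left by lifted tangent inequalities

In this subsection, distances are measured by $\sum_i|x_i-x_i'|/(u_i-1)$.

For $k\ge2$, let $X=[1,k]\times[1,k^2]\times[1,2]$, and let $t=k^2+k$ be either the upper or the lower bound on $p$. The face $p=t$ of $\operatorname{conv}(M_3)$ is $\operatorname{conv}(L_t)\times\{t\}$. The vertices $(k,1,2)$ and $(1,k^2,2)$ have average product $t$, and their midpoint $\hat x$ has product $(k+1)(k^2+1)/2\ge t$. So $(\hat x,t)\in R_3$ by (12).

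The function $\frac12z_1+z_2+\frac12z_3$ equals $5/4$ at $\hat x$. On $L_t$ it is at most $1+o(1)$ as $k\to\infty$. Indeed, if $x_1\ge\sqrt k$, then $z_2=o(1)$. Otherwise $z_1=o(1)$ and $z_2\le1/(1+z_3)+o(1)$, while $1/(1+z_3)+z_3/2\le1$. Thus $\hat x$ has distance at least $1/4-o(1)$ from $\operatorname{conv}(L_t)$.

This contradicts Propositions 4.1 and 4.2 of [7]. Tightening the variable bounds does not repair them. If $t$ is the upper bound, every variable bound is already attained in $M_3$. If $t$ is the lower bound, the same holds after adding a variable $x_4\in[1,t]$, and the argument is unchanged with $\hat x_4=1$.

No example has a larger gap.

**Theorem 4.1** *For every $(x,p)\in R_n$ there is $(x',p)\in\operatorname{conv}(M_n)$ with $x'$ at distance at most $1/4$ from $x$. The constant is best possible, already for $n=3$ and a single nontrivial bound on the product.*

*Proof.* Suppose first that $\pi(x)\ge p$. It suffices to find a point of $H_p$ within distance $1/4$ of $x$. If its product is at least $p$, we apply (F3). Otherwise the segment joining it to $x$ meets $L_p$. By duality of norms, we must therefore show that

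$$\Delta:=\max\{c\cdot v:\operatorname{vex}(v)\le p\}-\max\{c\cdot v:v\in H_p\}\le\tfrac14$$

whenever $|c_j|(u_j-1)\le1$ for all $j$.

Assume $\Delta>0$. The first maximum is a linear program in weights on the vertices of $X$, with two constraints. A basic optimal solution uses two vertices $v,v'$, with products $\sigma<p<\sigma'$. Both maximize $c\cdot x-\lambda\pi(x)$ over the vertices for a dual multiplier $\lambda\ge0$. The optimal value is

$$c\cdot v+\lambda(p-\sigma)=c\cdot v'-\lambda(\sigma'-p),$$

and $\Delta>0$ forces $\lambda>0$.

Choose $j$ with $v_j=1$ and $v_j'=u_j$, and put $\tau=\sigma'/u_j$. Flipping coordinate $j$ at each of the two vertices shows that $\lambda\tau\le c_j\le\lambda\sigma$, so $\tau\le\sigma$. We can therefore reach $L_p$ either by raising $v_j$ to $p/\sigma$ or by lowering $v_j'$ to $p/\tau$. These two points give

$$\Delta\le(p-\sigma)(\lambda-c_j/\sigma),\qquad\Delta\le(\sigma'-p)(c_j/\tau-\lambda).$$

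Eliminating $\lambda$,

$$\frac{4\Delta}{\sigma'-\sigma}\le\frac\Delta{p-\sigma}+\frac\Delta{\sigma'-p}\le c_j\Big(\frac1\tau-\frac1\sigma\Big).$$

Hence $4\Delta\le c_j(1-\tau/\sigma)(u_j-\sigma/\tau)\le c_j(u_j-1)\le1$.

Now suppose that $\pi(x)<p$. We show that $(x,p)$ is itself in the hull. The valid inequalities (1) describe the closed convex set $\operatorname{conv}(M_n)+(\mathbb R_+^n\times\{0\})$. So there are points $(x',p')\in\operatorname{conv}(M_n)$ with $x'\le x$ and $p'\ge p$. Choose one maximizing $\sum_ix_i'$, and write it as a convex combination of points of $M_n$ with positive weights.

Suppose $x_i'<x_i$ for some $i$. Then one point $v'$ of the combination has $v_i'<u_i$. Since $\pi(x')<u_{n+1}$, (F1) shows that some point $v$ of it has $\pi(v)<u_{n+1}$.

If $v_i<u_i$ or $\pi(v')<u_{n+1}$, we can slightly increase coordinate $i$ of the corresponding point, contradicting maximality. Otherwise $v_j'>v_j$ for some $j\ne i$. Slightly decrease $v_j'$ and increase $v_j$, preserving their weighted sum, and increase $v_i'$ to preserve $\pi(v')$. This again contradicts maximality.

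Thus $x'=x$, and (F1) gives $\pi(x)\ge\ell_{n+1}$. The point $(x,p)$ lies between $(x,\pi(x))\in M_n$ and $(x,p')$. The example above proves sharpness. $\square$

### 4.2 The cost of closing the gap

In Section 3.3 the penalty had coefficients of order $A^2$. When $t$ is a bound on the product, coefficients of order $A$ suffice, up to powers of $n$. This is why the exponent doubles.

Fix $\gamma\in(0,1/2)$. Apply Proposition 3.2 with parameter $\gamma/2$ and $T=\varepsilon^{-(1-\gamma/2)}$. Use the box (11), and let $t$ be one of the two bounds on $p$.

*Valid inequalities.* The function $\psi_i(s)=\ln(1+(u_i-1)s)-w_is$ vanishes at $0$ and $1$. On $[0,1]$ it satisfies $|\psi_i'|\le1$ and $\psi_i''\le-(1-e^{-w_i})^2\le-1/(16n^2)$. Hence

$$\frac{\min\{s,1-s\}}{64n^2}\le\psi_i(s)\le\min\{s,1-s\}.$$

For $x\in L_t$ we have $b-a\cdot z=A\sum_i\psi_i(z_i)$. Let $\bar z$ be a nearest binary vector to $z$, and put $\theta=\|z-\bar z\|_1$. Then

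$$\frac{A\theta}{64n^2}\le b-a\cdot z\le A\theta,\qquad|b-a\cdot\bar z|\le2A\theta.$$

Let $G\in\mathcal G$. If $2A\theta<1$, then $\bar z\in\mathcal Z$ and $G(z)\ge-n\theta$. Otherwise we use $G(z)\ge-n^2$. In both cases $G(z)\ge-2n^2A\theta$, so

$$g(x):=G(z)+128n^4(b-a\cdot z)\ge0\qquad\text{on }L_t.$$

The linear coefficients of $g$, as a function of $x$, have absolute value at most $\Gamma=130n^4T$. By (F2), the inequality $g(x)+3\Gamma|p-t|\ge0$ holds on $M_n$. Since $t$ is a bound, $p-t$ has constant sign, and the inequality extends to $\operatorname{conv}(M_n)$. Consequently

$$g(x)\ge-12n\Gamma\varepsilon\qquad\text{whenever }(x,t)\text{ lies in an }\varepsilon\text{-relaxation of }M_n. \tag{13}$$

*Removing the free constraints.* Let $Q\supseteq M_n$ have a semidefinite formulation of size $r$, and suppose that $Q\cap R_n$ is an $\varepsilon$-relaxation. We replace $R_n$ by a small inner approximation, using Section 2.1. Put $\sigma=1/(8n^2)$ and $\eta=\varepsilon\sigma^2$, and define

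$$C=\{x\in X:(x,t)\in Q,\ \pi(x)\ge t,\ W_\eta(x)\le t\}.$$

This set has a semidefinite formulation of size $r+O(n^4\varepsilon^{-1/2})$. By (4) and (12), $C\times\{t\}\subseteq Q\cap R_n$. So $g_G=g+12n\Gamma\varepsilon$ is nonnegative on $C$, by (13).

*Points of $C$.* Define $x^\circ\in L_t$ by $x_i^\circ=u_i^{b/A}$. As $b$ is the sum of some but not all of the $a_i$, both $\ln x_i^\circ$ and $\ln(u_i/x_i^\circ)$ are at least $1/(4n^2)$. We may thus multiply two coordinates of $x^\circ$ by $1\pm\sigma$ and $1\mp\sigma$ without leaving $X$. Averaging gives $\operatorname{vex}(x^\circ)\le(1-\sigma^2)t$.

For $z\in\mathcal Z$, let $v_z=(1-\varepsilon)x(z)+\varepsilon x^\circ$. This point is in $\operatorname{conv}(L_t)$, so $(v_z,t)\in Q$ and $\pi(v_z)\ge t$. Moreover $W_\eta(v_z)\le(1+\eta)(1-\eta)t\le t$. Hence $v_z\in C$. Since $g(x(z))=G(z)$,

$$|g_G(v_z)-G(z)|\le14n\Gamma\varepsilon=O(n^5\varepsilon^{\gamma/2}),$$

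which is at most $1/(2n)$ for small $\varepsilon$. Proposition 3.2 gives

$$r+O(n^4\varepsilon^{-1/2})\ge\varepsilon^{-(1-\gamma/2)^2}.$$

As $(1-\gamma/2)^2>1-\gamma>1/2$ and $n$ is polylogarithmic in $1/\varepsilon$, we arrive at our main lower bound.

**Theorem 4.2** *For every $\gamma\in(0,1/2)$ there is $\kappa$ such that, for all sufficiently small $\varepsilon$, there are a box with $\Lambda=1$ and $n\le(\ln\frac1\varepsilon)^\kappa$, and a number $t\in(1,e)$, with the following property. Let $t$ be the upper or the lower bound on the product in $M_n$; the other bound may be trivial. If $Q\cap R_n$ is an $\varepsilon$-relaxation of $M_n$, then every semidefinite formulation of $Q$ has size at least $\varepsilon^{-1+\gamma}$. In particular, this holds whenever $Q$ is itself an $\varepsilon$-relaxation of $M_n$.*

On the same box, Theorem 2.1 gives a linear $\varepsilon$-relaxation of the unbounded product of size $\varepsilon^{-1/2}$ times a power of $\ln(1/\varepsilon)$.
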